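# Lower Bounds for Smooth Penalty Reformulations of Linearly Constrained Problems with Random Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the $m$ linear constraints of a strongly convex problem are replaced by a smooth penalty of curvature $\rho$, the standard bound on the displacement of the solution is of order $\rho^{-1/2}$. For the softplus penalty, Li, Grigas, and Atamtürk state a bound of order $m/\rho$, up to a logarithm. We show that this bound is false, and that neither another convex separable penalty nor a random objective restores it. Our instance is the projection of a Gaussian point onto a Klee–Minty cube with $2n$ constraints. Its constraint matrix has condition number 3, and its multipliers are $O(n^2)$ with high probability. For $1\le\rho\le4^n/\mathrm{poly}(n)$, every convex separable penalty of curvature $\rho$, even one tuned to the constraints and to the distribution of the objective, has error at least $\rho^{-1/2}/\mathrm{poly}(n)$ with high probability. A second lower bound covers methods whose output is Lipschitz in the right-hand side. Conversely, for smooth strongly convex objectives with a Gaussian linear term, we bound the expected distance between the softplus and exact penalty solutions by a term of order $2^{O(m)}\log(\rho)/\rho$, with no Hoffman constant. The optimal constant in such a bound is therefore $2^{\Theta(m)}$.

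## 1. Introduction

We study the problem

$$
\min_{x\in\mathbb R^n}\ F(x)-c^Tx\qquad\text{s.t.}\quad a_i^Tx\le b_i,\quad i=1,\dots,m, \tag{1.1}
$$

where $F$ is $\mu$-strongly convex, the feasible region is nonempty, and the rows $a_i^T$ of the matrix $A$ have unit norm. Let $x^*$ denote the solution. The constraints are fixed, and $c\sim N(\bar c,\sigma^2I)$ is random. This is the situation in shape-constrained regression, where the design determines the constraints and the noise enters only the objective.

A *separable penalty of curvature $\rho$* replaces (1.1) with

$$
\min_{x\in\mathbb R^n}\ F(x)-c^Tx+\sum_{i=1}^m\phi_i(a_i^Tx-b_i), \tag{1.2}
$$

where each $\phi_i:\mathbb R\to\mathbb R$ is convex and has a $\rho$-Lipschitz derivative. Separability lets a stochastic method handle one constraint at a time. The complexity guarantees of accelerated methods for (1.2) grow as $\sqrt\rho$. We ask how large $\rho$ must be for the solution of (1.2) to lie within distance $\epsilon$ of $x^*$.

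Li, Grigas, and Atamtürk [10] use the softplus penalty $\phi_i(t)=\xi\delta\log(1+e^{t/\delta})$, which has curvature $\rho=\xi/(4\delta)$. Write $x^*_{\xi,\delta}$ for the corresponding solution, where $\delta=0$ stands for the exact penalty $\xi\max(0,t)$. They show that $x^*_{\xi,0}=x^*$ if $\xi\ge\|\lambda^*\|_\infty$ for an optimal multiplier $\lambda^*$, and that

$$
\|x^*_{\xi,\delta}-x^*_{\xi,0}\|_2\le\sqrt{2m\xi\delta\log2/\mu} \tag{1.3}
$$

[10, Lemma 2.3 and Theorem 2.4(1)]. Nedić and Tatarenko [12] prove a similar square-root bound for the Huber penalty. These bounds call for $\rho$ of order $\epsilon^{-2}$. The $\tilde O(1/\sqrt\epsilon)$ complexity in [10] rests on the much stronger estimate

$$
\|x^*_{\xi,\delta}-x^*_{\xi,0}\|_2\le m\delta\log\frac{\xi}{\mu\delta}\qquad\text{for }\delta\le\frac{\xi}{\mu e^2}. \tag{1.4}
$$

A variant replaces $m$ with $4\sqrt m$ divided by the least positive singular value of $A$ [10, Theorem 2.4(2)–(3)].

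Estimate (1.4) cannot hold for every instance. Take $F=\frac12\|x\|_2^2$, $c=0$, $b=0$, $\xi=1$, and the two rows $(\pm\sqrt{1-\delta},\sqrt\delta)$. Then $x^*=0$, while $x^*_{1,\delta}=(0,-u\sqrt\delta)$, where $u\approx0.67$ solves $u=2/(1+e^u)$. This example says little about typical behavior. Its matrix is nearly singular, and the effect disappears when $c$ is perturbed (Theorem 5.1). It leaves open whether (1.4) is essentially right for well-conditioned matrices, for random objectives, or for a better penalty. We show that it fails even when all three concessions are made together.

Ouyang and Xu [13] prove an $\Omega(1/\epsilon)$ oracle lower bound for the distance to the solution. Their instances have a number of constraints proportional to the number of iterations, so they do not exclude bounds of the form $\mathrm{poly}(m)/\sqrt\epsilon$. Our instances have $O(\log(1/\epsilon))$ constraints, and our lower bounds concern the accuracy of reformulations rather than oracle complexity. Subotić, Hauswirth, and Dörfler [14] bound the sensitivity of $x^*$ to $b$ through the conditioning of the active constraints. Dunagan, Spielman, and Teng [4] bound the condition number of linear programs when the matrix is also perturbed. Friedlander et al. [5] use fixed constraints and Gaussian costs, as we do, to study exact regularization of linear programs.

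Our polytope is a Klee–Minty cube [9]. Gärtner et al. [6] show that such cubes have exponentially large shadows, and Gärtner, Jaggi, and Maria [7] obtain exponentially long regularization paths from a related cube. Both results use carefully chosen data. Lower bounds for pivoting algorithms that survive various perturbations appear in [1, 3, 8]. The use of repeated folding is borrowed from Ben-Tal and Nemirovski [2] and Telgarsky [15], and the weights $4^{-j}$ are those of Yarotsky's sawtooth approximation of the parabola [16].

**Contributions.** We prove three results.

First, we give an explicit instance with $2n$ constraints and a Gaussian objective on which every convex separable penalty has error at least $\rho^{-1/2}/\mathrm{poly}(n)$ with high probability, for $1\le\rho\le4^n/\mathrm{poly}(n)$. The functions $\phi_i$ may depend on everything except the realized $c$. On this instance (1.3) is thus optimal among all such penalties, up to a factor polynomial in $n$.

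Second, we prove a lower bound for all methods whose output is Lipschitz in $b$. It applies to nonseparable penalties of the residual, to extrapolation in $\delta$, and to the method of multipliers, provided that their parameters do not depend on $b$.

Third, for smooth $F$ we prove a version of (1.4) in expectation that does not depend on $A$, $b$, or $n$. Its constant is exponential in $m$, and our lower bounds show that this is necessary.

**Organization.** Section 2 describes the instance. Sections 3 and 4 contain the two lower bounds, and Section 5 contains the upper bound. Section 6 concludes. The proof of one lemma is deferred to Appendix A.

## 2. The Hard Instance and Its Key Properties

Let $n\ge5$, $\gamma:=n^{-2}$, and $\beta\in(0,1]$. The parameter $\beta$ matters only in Section 4. Set $r_j:=\gamma4^{-j}$ for $j<n$ and $r_n:=\beta\gamma4^{-n}$. With the convention $x_{n+1}=0$, the instance is

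$$
\min_{x\in\mathbb R^n}\ \tfrac12\|x\|_2^2-c^Tx\qquad\text{s.t.}\quad \pm x_j+2x_{j+1}\le r_j,\quad j=1,\dots,n, \tag{2.1}
$$

where $c\sim N(\bar c,I)$ and $\bar c_j:=(j-1)n$. We call $j$ the *level* of the corresponding two constraints. After the $m=2n$ rows are normalized,

$$
A^TA=\mathrm{diag}(2/5,\,2,\dots,2,\,18/5),
$$

so $A$ has condition number 3.

Backward induction shows that every feasible point satisfies

$$
|x_j|<2\gamma4^{-j},\qquad j=1,\dots,n. \tag{2.2}
$$

Hence $r_j-2x_{j+1}>0$, and at most one constraint of each level is active. Let $s_j$ be the multiplier of the "$+$" constraint of level $j$ in (2.1) minus that of the "$-$" constraint, and let $s_0:=0$. The optimality conditions give

$$
s_j=c_j-x_j^*-2|s_{j-1}|,\qquad x_j^*=\operatorname{sgn}(s_j)\,(r_j-2x^*_{j+1})\quad\text{if }s_j\ne0. \tag{2.3}
$$

The multipliers therefore form an orbit of a perturbed tent map. Such an orbit can stay bounded under noise while small differences double at every level.

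A *pattern* is a vector $\tau\in\{\pm1\}^{j-1}$ with $1\le j\le n$. We say that $c$ *follows* $\tau$ if $\tau_is_i>0$ for all $i<j$. Define $v^\tau,w^\tau\in\mathbb R^n$, supported on the first $j$ coordinates, by

$$
v_j^\tau=0,\quad w_j^\tau=1,\qquad v_i^\tau=\tau_i(r_i-2v^\tau_{i+1}),\quad w_i^\tau=-2\tau_iw^\tau_{i+1}\qquad(i<j).
$$

Note that $|w_i^\tau|=2^{j-i}$. Let

$$
h_\tau(c):=(w^\tau)^T(c-v^\tau),\qquad B:=\{c:\|c-\bar c\|_\infty\le n-1\}.
$$

We call $c$ *regular* if $c\in B$ and $|h_\tau(c)|>2\gamma$ for every pattern $\tau$. Neither $h_\tau$ nor regularity depends on $\beta$.

**Lemma 2.1.** *Let $\tau\in\{\pm1\}^{j-1}$ be a pattern.*

1. *If $c$ follows $\tau$, then $x_i^*=v_i^\tau+x_j^*w_i^\tau$ for $i\le j$. Moreover, $|x_1^*-v_1^\tau|\le\gamma2^{-j}$ and $|s_j-h_\tau(c)|\le\gamma$.*
2. *If $\tau'\ne\tau$ has the same length, then $|v_1^\tau-v_1^{\tau'}|\ge2\gamma2^{-j}$.*
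3. *If $c\in B$, then $|s_i|\le n^2$ for all $i$.*
4. *A regular $c$ follows exactly one pattern of each length. If it follows $\tau$, then $\operatorname{sgn}s_j=\operatorname{sgn}h_\tau(c)$ and $|h_\tau(c)|\le2n^2$.*
5. *The vector $c$ is regular with probability at least $1-2/n$.*

*Proof.* 1. The formula for $x_i^*$ follows from the second part of (2.3), and (2.2) then gives the bound on $x_1^*$. Unrolling the first part of (2.3) yields

$$
s_j=(w^\tau)^T(c-x^*)=h_\tau(c)-x_j^*\|w^\tau\|_2^2 .
$$

The last bound follows from (2.2) and $\|w^\tau\|_2^2\le4^j/3$.

2. We have $v_1^\tau=\gamma\sum_{i<j}(-1)^{i-1}\tau_1\cdots\tau_i\,2^{-i-1}$. Distinct patterns give distinct odd multiples of $\gamma2^{-j}$.

3. If $|s_{i-1}|\le(i-1)n$, then (2.3) and $|x_i^*|\le1$ give $|s_i|\le\big|(i-1)n-2|s_{i-1}|\big|+n\le in$.

4. This follows from parts 1 and 3 by induction on $j$.

5. For each of the $2^{j-1}$ patterns of length $j-1$, the variable $h_\tau(c)$ is Gaussian with standard deviation at least $2^{j-1}$. So $c$ fails to be regular with probability at most

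$$
\frac{4n\gamma}{\sqrt{2\pi}}+2ne^{-(n-1)^2/2}\le\frac2n.\qquad\square
$$

By part 3, the multipliers of the normalized constraints are at most $\sqrt5\,n^2$ for $c\in B$. Thus $\xi=3n^2$ makes the penalty exact, and (1.3) gives

$$
\|x^*_{\xi,\delta}-x^*\|_2\le\frac{3n^{5/2}}{\sqrt\rho}\qquad\text{for }c\in B,\quad\rho=\frac{\xi}{4\delta}. \tag{2.4}
$$

## 3. Lower Bound for Tuned Separable Penalties

In this section we show that no separable penalty improves on (2.4) by more than a polynomial factor in $n$, until $\rho$ is exponentially large. Let $y(c)$ denote the solution of (1.2) for the instance (2.1).

**Theorem 3.1.** *There is an absolute constant $C\ge1$ with the following property. Let $n\ge5$, $\beta\in(0,1]$, and $1\le\rho\le4^n/(Cn^{45})$. Let $\phi_1,\dots,\phi_m$ be any convex functions with $\rho$-Lipschitz derivatives, chosen before $c$ is drawn. Then, with probability at least $1-4/n$, the vector $c$ is regular and*

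$$
\|y(c)-x^*(c)\|_2>\frac{1}{Cn^{25}\sqrt\rho}.
$$

We have not optimized the powers of $n$.

The idea of the proof is as follows. As a function of $c_1$, the coordinate $x_1^*$ is a staircase with exponentially many steps, and the other coordinates of $c$ determine where the steps lie. A tuned penalty may also produce a staircase, since the $\phi_i$ can have arbitrarily many bends. However, on a short range of $c_1$, the coordinates $c_k,\dots,c_n$ with $4^k\gg\rho$ affect $y_1$ essentially through a single number. One number is not enough to place the steps correctly at two values of $c_1$.

The next lemma identifies this number. Its proof is in Appendix A.

**Lemma 3.2.** *Fix $2\le k<n$ and the values of $c_2,\dots,c_{k-1}$. There are real-valued functions $Z$ and $g$ such that $y_1(c)=Z(c_1,g(c))$ and*

1. *$|Z(t,z)-Z(t,z')|\le2^{1-k}|z-z'|$ for all $t,z,z'\in\mathbb R$;*
2. *$|g(c+de_1)-g(c)|\le2^{2-k}\rho|d|$ for all $d\in\mathbb R$;*
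3. *$|g(c)-g(c')|\le2\|c-c'\|_\infty$ whenever $c$ and $c'$ agree in their first $k-1$ coordinates.*

*Proof of Theorem 3.1.* Let $M$ be the least power of two with $M\ge3840n^{15}$, and let $k$ be the least integer with $4^k\ge8\rho M$. Set

$$
K:=k+\log_2M,\qquad\epsilon:=\gamma2^{-K},\qquad C:=32\cdot7680^3 .
$$

Then $4^K<32\rho M^3\le Cn^{45}\rho\le4^n$. Hence $2\le k<K\le n$ and $\epsilon\ge1/(Cn^{25}\sqrt\rho)$. Define

$$
G:=\{c:\ c\text{ is regular and }|y_1(c)-x_1^*(c)|\le\epsilon\}.
$$

By Lemma 2.1(5), it suffices to prove $\mathbb P(G)\le2/n$. The first three steps show that

$$
\mathbb P(c\in G,\ c+de_1\in G)\le\gamma\qquad\text{for every fixed }d\in[\gamma^22^{-k},\,\gamma2^{-k}]. \tag{3.1}
$$

Condition on $c_1,\dots,c_{k-1}$. Suppose that $c$ and $c':=c+de_1$ both lie in $G$, and let $\tau$ and $\tau'$ be the patterns of length $K-1$ that they follow.

*Step 1: the pair $(\tau,\tau')$ belongs to a short list.* By Lemma 3.2(3), the values of $g$ on the conditioned slice of $B$ lie in an interval of length $4n$. Divide it into $8n^3M$ subintervals of length $2^{k-1}\epsilon=\gamma/(2M)$. Let $z$ be the left endpoint of a subinterval containing $g(c)$. Lemma 3.2(1)–(2) gives

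$$
|y_1(c)-Z(c_1,z)|\le\epsilon,\qquad |y_1(c')-Z(c_1+d,z)|\le\epsilon+8\rho4^{-k}d\le2\epsilon .
$$

By the definition of $G$ and Lemma 2.1(1),

$$
|v_1^\tau-Z(c_1,z)|\le3\epsilon,\qquad|v_1^{\tau'}-Z(c_1+d,z)|\le4\epsilon .
$$

The values $v_1^\tau$ are at least $2\epsilon$ apart by Lemma 2.1(2). So each $z$ leaves at most 4 choices for $\tau$ and 5 for $\tau'$. Thus $(\tau,\tau')$ lies in a list of at most $160n^3M$ pairs, and this list does not depend on $c_k,\dots,c_n$.

*Step 2: the patterns separate shortly after level $k$.* Suppose that $\tau$ and $\tau'$ share a prefix $\pi$ of length $j-1$, where $j\le K$. By Lemma 2.1(4),

$$
2^{j-1}d=|h_\pi(c')-h_\pi(c)|\le4n^2,
$$

so $2^{j-k}\le8n^6$. Since $2^{K-k}=M>8n^6$, the patterns are different.

Let $i\le K-1$ be the first level at which they differ, and let $\pi$ be their common prefix of length $i-1$. Then $h_\pi(c)$ and $h_\pi(c')$ have opposite signs. Regularity gives $2^{i-1}d>4\gamma$, and therefore $i>k$. In summary,

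$$
k<i\le K-1,\qquad2^{i-k}\le8n^6. \tag{3.2}
$$

Delete from the list all pairs that do not have a first differing level satisfying (3.2).

*Step 3: each remaining pair is unlikely.* Fix a remaining pair $(\tau,\tau')$. By Lemma 2.1(4), it can occur only if

$$
|h_\tau(c)|\le2n^2\quad\text{and}\quad|h_{\tau'}(c+de_1)|\le2n^2. \tag{3.3}
$$

Regard these as conditions on $(c_k,c_{i+1})$, with the other coordinates fixed. We have $w^\tau_k/w^\tau_{i+1}=\prod_{l=k}^i(-2\tau_l)$, and the corresponding ratio for $\tau'$ is its negative. The determinant of the two linear forms therefore has absolute value

$$
2\cdot2^{K-k}\cdot2^{K-i-1}=M^22^{k-i}\ge\frac{M^2}{8n^6}.
$$

So (3.3) defines a parallelogram of area at most $128n^{10}/M^2$. The density of $(c_k,c_{i+1})$ is at most $1/(2\pi)$, so (3.3) has probability at most $24n^{10}/M^2$. Summing over the list gives $3840n^{13}/M\le\gamma$, which proves (3.1).

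*Step 4: from pairs to single points.* Let $q:=n^2=1/\gamma$. Let $X$ count the indices $l\in\{0,\dots,q-1\}$ with $c+l\gamma^22^{-k}e_1\in G$. Each shift has length at most $\gamma/4$, so it changes the probability of any event by at most $\gamma/4$. By (3.1),

$$
\mathbb EX\ge q\Big(\mathbb P(G)-\frac\gamma4\Big),\qquad\mathbb EX^2\le q+q^2\Big(\gamma+\frac\gamma4\Big)=\frac94q^2\gamma .
$$

Since $(\mathbb EX)^2\le\mathbb EX^2$, we obtain $\mathbb P(G)\le\frac32\sqrt\gamma+\frac\gamma4\le2/n$. $\square$

**Corollary 3.3.** *Let $\epsilon>0$ be sufficiently small and let $n=\lceil\log_2(1/\epsilon)\rceil$. Suppose that a convex separable penalty for (2.1), chosen before $c$ is drawn, has error at most $\epsilon$ with probability at least $1/2$. Then its curvature exceeds $(Cn^{25}\epsilon)^{-2}=\tilde\Omega(\epsilon^{-2})$.*

*Proof.* Apply Theorem 3.1 with $\rho=(Cn^{25}\epsilon)^{-2}$, which is in the permitted range for small $\epsilon$. $\square$

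By (2.4), the softplus penalty achieves this accuracy with curvature $\tilde O(\epsilon^{-2})$. The factor $\sqrt\rho$ in the complexity guarantees for (1.2) is therefore at best $\tilde\Theta(1/\epsilon)$ on this instance.

## 4. Lower Bound for Methods Stable in the Right-Hand Side

We now drop separability and assume instead that the method is not too sensitive to $b$. This gives a shorter proof and much smaller constants. Let $b(\beta)$ denote the normalized right-hand side of (2.1).

**Theorem 4.1.** *Let $n\ge5$, and let $\hat x(b,c)$ be the measurable output of a possibly randomized method. Suppose that, for each $c$ and each realization of the method's randomness, $\hat x(\cdot,c)$ is $R$-Lipschitz with $R\le2^{n-3}$. Then there is $\beta\in(0,1]$ such that, with probability at least $1-3/n$, the vector $c$ is regular and*

$$
\|\hat x(b(\beta),c)-x^*\|_2>n^{-3}2^{-n-3}.
$$

*Proof.* Fix a regular $c$ and the randomness of the method. By Lemma 2.1(4), the signs of $s_1,\dots,s_n$ do not depend on $\beta$. By (2.3) and Lemma 2.1(1) with $j=n$, the coordinate $x_1^*$ is affine in $\beta$ with slope $\pm\gamma2^{-n-1}$.

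On the other hand, $\|b(\beta)-b(\beta')\|_2=\sqrt2\,\gamma4^{-n}|\beta-\beta'|$, so $\hat x_1$ is $\gamma2^{-n-2}$-Lipschitz in $\beta$. The error $e(\beta):=\hat x_1-x_1^*$ thus satisfies

$$
|e(\beta)-e(\beta')|\ge\gamma2^{-n-2}|\beta-\beta'| .
$$

Hence the set of $\beta$ with $|e(\beta)|\le n^{-3}2^{-n-3}$ has length at most $1/n$. Lemma 2.1(5) and averaging over $\beta\in(0,1]$ complete the proof. $\square$

**Proposition 4.2.** *For the objective in (2.1), the following outputs are $R$-Lipschitz in $b$, provided that the functions, coefficients, and starting multiplier do not depend on $b$. They may depend on $A$ and $c$.*

1. *The solution with penalty $\Psi(Ax-b)$, where $\Psi:\mathbb R^m\to\mathbb R$ is convex with $\rho$-Lipschitz gradient. Here $R=\sqrt\rho/2$.*
2. *A linear combination of such solutions, with coefficients $\alpha_l$ and curvatures $\rho_l$. Here $R=\sum_l|\alpha_l|\sqrt{\rho_l}/2$.*
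3. *The $T$-th primal iterate of the method of multipliers, with parameter $\rho$ and exactly solved subproblems. Here $R=T\sqrt\rho/2$.*

*Proof.* Let $x,x'$ be the solutions in part 1 for $b,b'$, and set $\lambda=\nabla\Psi(Ax-b)$ and $\lambda'=\nabla\Psi(Ax'-b')$. Optimality gives $\|x-x'\|_2^2\le-(\lambda-\lambda')^TA(x-x')$. Co-coercivity of $\nabla\Psi$ then gives

$$
\|x-x'\|_2^2+\frac1\rho\|\lambda-\lambda'\|_2^2\le\|\lambda-\lambda'\|_2\,\|b-b'\|_2 . \tag{4.1}
$$

Hence $\|x-x'\|_2\le\frac{\sqrt\rho}2\|b-b'\|_2$ and $\|\lambda-\lambda'\|_2\le\rho\|b-b'\|_2$. This proves parts 1 and 2.

Step $t$ of the method of multipliers is the case $\Psi=\frac\rho2\|(\cdot)_+\|_2^2$ with right-hand side $b-\lambda^{t-1}/\rho$. By induction, this right-hand side is $t$-Lipschitz in $b$, which proves part 3. $\square$

For example, every penalty as in part 1 with $\rho=4^{n-2}$ has error greater than $1/(32n^3\sqrt\rho)$, with probability at least $1-3/n$, on one of the cubes (2.1).

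**Remark 4.3.** Take the softplus penalty with $\xi=3n^2$ and $\delta=\xi4^{1-n}$, so that $\rho=4^{n-2}$. For a suitable $\beta$, with probability at least $1-3/n$,

$$
\|x^*_{\xi,\delta}-x^*_{\xi,0}\|_2>n^{-3}2^{-n-3},\qquad\text{whereas}\qquad\delta\log(\xi/\delta)=O(n^34^{-n}). \tag{4.2}
$$

All singular values of $A$ lie in $[0.6,2]$. For large $n$, (4.2) therefore contradicts parts 2 and 3 of [10, Theorem 2.4]. It also contradicts the bounds of order $\sqrt m\,\delta\log(1/\delta)$ on $\|A(x^*_{\xi,\delta}-x^*_{\xi,0})\|_2$ in [10, Proposition 2.6] and [11, Theorem 1]. The proof of (1.4) replaces a positive definite matrix by a smaller one inside an inverse. This step is not valid, because $H\succeq H'\succ0$ does not imply $\|H^{-1}v\|_2\le\|(H')^{-1}v\|_2$. The proof of (1.3) does not use it.

**Remark 4.4.** Some restriction such as separability or stability in $b$ is needed. If $P$ is the feasible region of (2.1), the penalty $\frac\rho2\mathrm{dist}(x,P)^2$ has error $\mathrm{dist}(c,P)/(1+\rho)$. Evaluating this penalty, however, requires a projection onto $P$, which is the original problem.

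## 5. Upper Bound for the Softplus Penalty

The lower bounds above apply to curvatures that are at most exponential in $m$. We now return to the general problem (1.1) and show that, for smooth $F$, this limitation is unavoidable.

**Theorem 5.1.** *Let $F$ be twice continuously differentiable with $\mu I\preceq\nabla^2F\preceq\kappa\mu I$, and let $c\sim N(\bar c,\sigma^2I)$ with $\sigma>0$. For every $A$ with unit rows, every $b$ and $\bar c$, and all $\xi>0$ and $0<\delta<\xi/\mu$,*

$$
\mathbb E\|x^*_{\xi,\delta}-x^*_{\xi,0}\|_2\le m\delta+8\kappa^4m^427^m\,\frac\xi\sigma\,\delta\log\frac{\xi}{\mu\delta}.
$$

Dividing $F$, $c$, and $\xi$ by $\mu$, we may assume that $\mu=1$. Let $x(b',c)$ denote the minimizer of

$$
F(x)-c^Tx+\xi\sum_{i=1}^m\max(0,a_i^Tx-b'_i). \tag{5.1}
$$

We first prove a sensitivity bound in which the perturbation of $b$ may depend on $c$. A singular value $\theta$ of the active rows can amplify a perturbation by $1/\theta$, but it does so only for a set of objectives whose probability is proportional to $\theta$.

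**Proposition 5.2.** *Under the assumptions of Theorem 5.1 with $\mu=1$, let $N:=m3^m$ and $\Lambda:=\sqrt m\,\xi$. For every $\Delta>0$,*

$$
\mathbb E\sup_{\|b'-b\|_2\le\Delta}\|x(b',c)-x(b,c)\|_2\le\frac{8\kappa^4N^3\Lambda\Delta}{\sigma}.
$$

*Proof.* For each nonempty set $S$ of rows, fix an orthonormal basis of right singular vectors of the submatrix $A_S$. A *mode* is a triple $\nu=(S,T,u)$, where $S$ and $T$ are disjoint sets of rows and $u$ is a basis vector for $S$ with singular value $\theta>0$. There are at most $N$ modes. Set

$$
\ell_\nu:=\min\{\Delta/\theta,\ \theta\Lambda\},\qquad\bar\ell_\nu:=\max\{\Delta/\theta,\ \theta\Lambda\},
$$

so that $\ell_\nu\bar\ell_\nu=\Lambda\Delta$.

*Step 1: one mode controls the displacement.* Fix $c$ and $b'$ with $\|b'-b\|_2\le\Delta$. Let $x=x(b,c)$ and $x'=x(b',c)$, and assume $x'\ne x$. Let $H$ be the average of $\nabla^2F$ over the segment $[x,x']$, and let $Q$ be a quadratic with $\nabla Q(z)=\nabla F(x)+H(z-x)$.

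Let $z(t)$ minimize (5.1) with $Q$ in place of $F$ and with right-hand side $b^t:=b+t(b'-b)$. The gradients of $Q$ and $F$ agree at $x$ and $x'$, so $z(0)=x$ and $z(1)=x'$.

For disjoint $S$ and $T$, let $I_{S,T}$ be the set of $t\in[0,1]$ for which there are $z$ and $\lambda\in[0,\xi]^S$ with

$$
c-\nabla Q(z)-\xi\sum_{i\in T}a_i=A_S^T\lambda,\qquad a_i^Tz-b_i^t\ \begin{cases}=0,&i\in S,\\ \ge0,&i\in T,\\ \le0,&\text{otherwise.}\end{cases} \tag{5.2}
$$

These conditions imply $z=z(t)$, and they are linear in $(t,z,\lambda)$. So the sets $I_{S,T}$ are closed intervals. They cover $[0,1]$ by the optimality conditions.

For $t,t'\in I_{S,T}$, let $e:=z(t')-z(t)$. Then $\|A_Se\|_2\le\Delta$, and $He=A_S^T(\lambda-\lambda')$ with $\|\lambda-\lambda'\|_2\le\Lambda$. Each mode $(S,T,u)$ therefore satisfies $|u^Te|\le\Delta/\theta$ and $|u^THe|\le\theta\Lambda$. Since $He$ lies in the row space of $A_S$,

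$$
\|e\|_2^2\le e^THe=\sum_u(u^Te)(u^THe)\le\kappa\|e\|_2\sum_u\ell_{(S,T,u)},
$$

where the sums run over the modes with the given $S$ and $T$. Let $\nu=(S,T,u)$ maximize $\ell_\nu$ among the modes with $I_{S,T}\neq\emptyset$. Such a mode exists because $x'\ne x$. Summing over the intervals gives

$$
\|z(t)-x\|_2\le\kappa N\ell_\nu\qquad\text{for all }t\in[0,1]. \tag{5.3}
$$

*Step 2: this mode confines $c$ to a fixed set.* Let $W$ be the span of the basis vectors for $S$ with singular value less than $\theta$, including those in the kernel. Let $\Pi$ be the orthogonal projector onto $W\oplus\mathbb Ru$, so that $\|\Pi A_S^T\|_2\le\theta$. Let $\mathcal A:=A_S^+b_S+W$, where $A_S^+$ is the pseudoinverse.

Take $t\in I_{S,T}$ and $z=z(t)$, and let $p$ be the projection of $z$ onto $\mathcal A$. Since $A_Sz=b_S^t$, the vector $z-p$ is the projection of $A_S^+(b^t_S-b_S)$ onto $W^\perp$. Thus $\|z-p\|_2\le\Delta/\theta$. With (5.3), this gives

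$$
\|\nabla Q(z)-\nabla F(p)\|_2\le2\kappa\|z-x\|_2+\kappa\|z-p\|_2\le2\kappa^2N\ell_\nu+\kappa\Delta/\theta .
$$

Applying $\Pi$ to the equation in (5.2) and using $\|\Pi A_S^T\lambda\|_2\le\theta\Lambda$, we obtain

$$
\Big\|\Pi\Big(c-\nabla F(p)-\xi\sum_{i\in T}a_i\Big)\Big\|_2\le\omega_\nu:=4\kappa^2N\bar\ell_\nu. \tag{5.4}
$$

Let $E_\nu$ be the set of $c$ that satisfy (5.4) for some $p\in\mathcal A$. This set depends on neither $b'$ nor $H$. We have shown that

$$
\sup_{\|b'-b\|_2\le\Delta}\|x(b',c)-x(b,c)\|_2\le\kappa N\sum_\nu\ell_\nu\mathbf 1\{c\in E_\nu\}. \tag{5.5}
$$

*Step 3: the set $E_\nu$ is thin in direction $u$.* Suppose that $c$ and $c+\alpha u$ lie in $E_\nu$, with corresponding points $p$ and $p'$. Put $f:=\nabla F(p')-\nabla F(p)$. Then $\|\Pi f-\alpha u\|_2\le2\omega_\nu$. Since $p'-p\in W$ is orthogonal to $u$,

$$
\|p'-p\|_2^2\le(p'-p)^Tf=(p'-p)^T(\Pi f-\alpha u)\le2\omega_\nu\|p'-p\|_2 .
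$$

Hence $\|f\|_2\le2\kappa\omega_\nu$ and $|\alpha|\le4\kappa\omega_\nu$. Conditioning on the component of $c$ orthogonal to $u$ yields

$$
\mathbb P(E_\nu)\le\frac{4\kappa\omega_\nu}{\sqrt{2\pi}\,\sigma}\le\frac{8\kappa^3N\bar\ell_\nu}{\sigma}.
$$

The result follows by taking expectations in (5.5) and using $\ell_\nu\bar\ell_\nu=\Lambda\Delta$. $\square$

*Proof of Theorem 5.1.* Let $y=x^*_{\xi,\delta}$ and $\zeta=\delta\log(\xi/\delta)$. Set $b_i'=a_i^Ty$ if $|a_i^Ty-b_i|\le\zeta$, and $b_i'=b_i$ otherwise. Then $\|b'-b\|_2\le\sqrt m\,\zeta$.

For an index of the first kind, the softplus derivative $\phi_i'(a_i^Ty-b_i)$ lies in $[0,\xi]$, which is the subdifferential of $\xi\max(0,\cdot)$ at zero. For an index of the second kind, it is within $\xi e^{-\zeta/\delta}=\delta$ of the derivative of $\xi\max(0,\cdot)$. So (5.1) has a subgradient of norm at most $m\delta$ at $y$, and strong convexity gives $\|y-x(b',c)\|_2\le m\delta$. Now apply Proposition 5.2 with $\Delta=\sqrt m\,\zeta$. $\square$

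Together, the bounds identify what must replace the factor $m$ in (1.4).

**Corollary 5.3.** *Let $F=\frac12\|x\|_2^2$. Let $\Gamma(m)$ be the least constant such that*

$$
\mathbb E\|x^*_{\xi,\delta}-x^*_{\xi,0}\|_2\le\Gamma(m)\Big(1+\frac\xi\sigma\Big)\delta\log\frac\xi\delta
$$

*for all instances of (1.1) with at most $m$ constraints, all $\bar c$, all $\sigma,\xi>0$, and all $0<\delta\le\xi/e^2$. Then*

$$
\Omega\big(m^{-8}2^{m/2}\big)\le\Gamma(m)\le8m^427^m .
$$

*In particular, $\Gamma(m)=2^{\Theta(m)}$.*

*Proof.* The upper bound follows from Theorem 5.1. The lower bound follows from (4.2) with $n=\lfloor m/2\rfloor$, $\sigma=1$, and $\xi=3n^2$. $\square$

**Remark 5.4.** Theorem 5.1 does not extend to objectives with a general proximal term. Add the indicator function of the first $n-1$ levels of (2.1) to $F$, so that only $m=2$ constraints are penalized. Inequality (4.1) still holds, and hence so does (4.2).

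## 6. Conclusions

For an accuracy $\epsilon$, a well-conditioned system of $O(\log(1/\epsilon))$ inequalities forces every convex separable penalty, chosen before the Gaussian objective is drawn, to have curvature $\tilde\Omega(\epsilon^{-2})$. The softplus penalty attains this order, so the square-root estimate (1.3) cannot be substantially improved within this class. For smooth objectives the rate $\delta\log(1/\delta)$ does hold in expectation, for every constraint matrix, with a constant that is necessarily exponential in $m$. We leave open the base of this exponential, which lies between $\sqrt2$ and $27$.

## Appendix A. Proof of Lemma 3.2

Absorb the normalization and the right-hand sides into the penalties. The penalized objective is then

$$
\sum_{j=1}^n\Big[\tfrac12x_j^2-c_jx_j+\Phi_j(x_j,x_{j+1})\Big],\qquad\Phi_j(p,q):=\phi_j^+(2q+p)+\phi_j^-(2q-p),
$$

where the $\phi_j^\pm$ are convex with $\rho$-Lipschitz derivatives. We first show that a displacement at least halves from each level to the next, whatever the penalties are.

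**Lemma A.1.** *Let $1\le i<l\le n$, and let $\chi_{i+1},\dots,\chi_l$ be differentiable strongly convex functions on $\mathbb R$. Let $u(p)$ and $V(p)$ be the minimizer and the value of*

$$
\min\Big\{\sum_{j=i}^{l-1}\Phi_j(u_j,u_{j+1})+\sum_{j=i+1}^l\chi_j(u_j)\ :\ u_i=p\Big\}.
$$

1. *$V$ is convex and has a $2\rho$-Lipschitz derivative.*
2. *$|u_j(p)-u_j(p')|\le2^{i-j}|p-p'|$ for $i\le j\le l$.*
3. *If each $\chi_j(u_j)$ is replaced by $\chi_j(u_j)-\alpha_ju_j$, then $V'(p)$ changes by at most $\sum_{j>i}2^{i-j}|\alpha_j|$.*

*Proof.* 1. Partial minimization preserves convexity. Freezing $u_{i+1},\dots,u_l$ at their optimal values for $p$ gives a $2\rho$-smooth upper bound on $V$ that is tight at $p$. A convex function with such a bound at every point has a $2\rho$-Lipschitz derivative.

2. The number $q=u_{i+1}(p)$ satisfies

$$
2(\phi_i^+)'(2q+p)+2(\phi_i^-)'(2q-p)+J'(q)=0,
$$

where $J$ is $\chi_{i+1}$ plus the value function of the chain starting at $i+1$ (zero if $l=i+1$). Let $q'=u_{i+1}(p')$, and suppose that $q'-q>|p'-p|/2$. On passing from $(p,q)$ to $(p',q')$, the first two terms do not decrease and the third strictly increases, which is impossible. By symmetry, $|q'-q|\le|p'-p|/2$. The later coordinates solve the shorter chain, so the claim follows by induction.

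3. Let $V_t$ and $u^t$ correspond to the perturbation $t\alpha$. The envelope theorem gives

$$
V_1(p)-V_0(p)=-\int_0^1\sum_{j>i}\alpha_ju_j^t(p)\,dt .
$$

By part 2, the right-hand side is Lipschitz in $p$ with the stated constant. $\square$

We also use an elementary fact. If $f$ and $\tilde f$ are nondecreasing functions on $\mathbb R$, then

$$
z+f(z)=\tilde z+\tilde f(\tilde z)\quad\Longrightarrow\quad|z-\tilde z|\le\sup|f-\tilde f|. \tag{A.1}
$$

*Proof of Lemma 3.2.* Take $\chi_j(u)=\frac12u^2-c_ju$, with $\Phi_n(u,0)$ added when $j=n$. Let $V$ be the value function of Lemma A.1 for $(i,l)=(k,n)$, and define

$$
g(c):=c_k-V'(y_k(c)).
$$

For $z\in\mathbb R$, consider the problem

$$
\min_{x_1,\dots,x_k}\ \sum_{j<k}\Big[\tfrac12x_j^2-c_jx_j+\Phi_j(x_j,x_{j+1})\Big]+\tfrac12x_k^2-zx_k . \tag{A.2}
$$

Let $Z(c_1,z)$ and $Y(c_1,z)$ be the first and last coordinates of its minimizer. The function $Y$ is nondecreasing in $z$. For $z=g(c)$, the point $(y_1(c),\dots,y_k(c))$ satisfies the optimality conditions of (A.2). Hence $y_1(c)=Z(c_1,g(c))$ and $y_k(c)=Y(c_1,g(c))$.

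1. Let $U_z$ be the value function of Lemma A.1 for $(i,l)=(1,k)$, with $\chi_k(u)=\frac12u^2-zu$. Then $Z+U_z'(Z)=c_1$. By Lemma A.1(3), $|U_z'-U_{z'}'|\le2^{1-k}|z-z'|$. The claim follows from (A.1).

2. The map $c\mapsto y(c)$ is a proximal map, so changing $c_1$ by $d$ changes $y_1$ by at most $|d|$. By Lemma A.1(2) with $(i,l)=(1,n)$, it changes $y_k$ by at most $2^{1-k}|d|$. The claim follows from Lemma A.1(1).

3. The number $z=g(c)$ solves $z+V'(Y(c_1,z))-c_k=0$. When $c$ is replaced by $c'$, the function $Y$ is unchanged. By Lemma A.1(3), the function $V'-c_k$ changes by at most

$$
\sum_{j\ge k}2^{k-j}|c_j-c_j'|\le2\|c-c'\|_\infty .
$$

The claim follows from (A.1). $\square$
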